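# Can More Fusion Degrade Distributed Filtering under Mismatched Noise Covariances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much additional consensus fusion can increase the actual error of the consensus-on-measurement distributed filter under mismatched noise covariances. The worst-node values of the standard and the nominal performance indices never increase with the fusion step, but the actual error behaves differently. First, on any strongly connected network with a nonsingular consensus matrix, every finite table of positive mean square errors, indexed by node and fusion step, is realized exactly by a system of sufficiently large dimension. Second, if the nominal information matrices of the sensors are proportional, further fusion multiplies the worst-node error by at most $K(\kappa_Q)+K(\kappa_R)$, whatever the network and the state dimension. Here $K(\kappa)=(\kappa+1)^2/(4\kappa)$, and $\kappa_Q,\kappa_R$ measure the mismatch left after each noise source is rescaled by its own scalar, with the initial error counted as process noise. The constant is sharp and equals 2 when only the noise levels are wrong. No finite constant exists once two non-proportional sensor types are allowed. Finally, for a scalar system with transition coefficient $F$, the sharp steady-state factor is $1$ if $|F|\le1$ and $1+F^2/(1+F^2)$ if $|F|>1$.

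## I. Introduction

In distributed state estimation, the nodes of a sensor network replace a fusion center by exchanging messages with their neighbors. A basic algorithm of this kind is the consensus-on-measurement distributed filter (CMDF) [1], [2]. Between two samples, the nodes average their measurement information $L$ times, and each node then performs a Kalman correction. The fusion step $L$ is usually treated as a way of buying accuracy with communication.

For accurate models, this view has asymptotic support. Qian et al. [3] proved that the steady-state error covariance of each node approaches the centralized optimum exponentially in $L$. For finite $L$, some measurements are overweighted and the filter may be inconsistent [2], [3], which has motivated corrections of the fused measurement covariance [4].

In practice, the noise covariances used by a filter differ from the actual ones. For one sensor, the consequences were studied by Sangsuk-Iam and Bullock [5] and by Ge et al. [6]. Lyu et al. [7] extended this analysis to CMDF through three indices: the standard index, the nominal index, and the estimation error covariance. They compared these indices at a fixed $L$, and showed by majorization that the sums of the consensus coefficients in their differences decrease with $L$. Error bounds for a continuous-time filter, with their asymptotic dependence on the consensus gain, appear in [8].

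The monotonicity found in [7] raises a question about the error itself. *If every node meets an accuracy requirement after $L$ fusion steps, how badly can the requirement be violated after more steps?* Convergence results do not answer this, because under mismatch the centralized limit is itself suboptimal.

Related phenomena are known in statistics. More data can harm a wrongly weighted estimator [9], and a matrix-weighted average can lie far from the vectors being averaged [10]. The loss of least squares relative to the optimal estimator is bounded by a Kantorovich constant [11], [12]. For CMDF, that constant depends on the spread of all consensus weights and all relative noise-level errors, so it is not uniform over networks or noise levels. To our knowledge, sharp comparisons of the actual errors at two fusion steps have not been given.

This paper makes three contributions.

1. For general sensors, the errors at finitely many distinct consensus weight vectors can be prescribed freely, if the dimension and the mismatch may be large (**Theorem 1**). When the overall mismatch is bounded, the whole Kantorovich loss can be incurred at all nodes by the step that completes the consensus (**Theorem 2**).
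2. For sensors with proportional nominal information matrices, the worst-node error grows by at most the sharp factor $K(\kappa_Q)+K(\kappa_R)$. This factor is independent of the network, the dynamics, and the noise levels (**Theorem 3**). Proportionality is necessary for a bound of this kind (**Theorem 4**).
3. For scalar systems in steady state, the sharp factor is found for every $F$. The worst-node error is nonincreasing for all networks and all mismatches exactly when $|F|\le1$ (**Theorem 5**).

Section II states the problem, and Section III expresses the three indices as functions of the consensus weights. Sections IV and V treat general sensors and sensors of one type, respectively. Section VI gives numerical examples, and Section VII concludes. The longer proofs are in the appendices.

*Notations:* Matrix inequalities refer to the positive semi-definite order, $|x|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. For $A\ge0$ and matrices $X,Y$, write $\langle X,Y\rangle_A=\operatorname{Tr}(X^TAY)$ and $\|X\|_A^2=\langle X,X\rangle_A$. For $\kappa\ge1$, let $K(\kappa)=(\kappa+1)^2/(4\kappa)$.

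## II. Preliminaries and Problem Statement

### A. Graph Theory

The network has nodes $1,\dots,N$ with $N\ge2$. Throughout, it is strongly connected, and its consensus matrix $\mathcal L$ is doubly stochastic with positive diagonal. Let $l^{(L)}_{ij}=[\mathcal L^L]_{ij}$, which tends to $l^{(\infty)}_{ij}=1/N$. The *weight vector* of node $i$ is

$$w_i^{(L)}=N\big(l^{(L)}_{i1},\dots,l^{(L)}_{iN}\big)^T .$$

The case $L=0$ means no communication, and $w_i^{(\infty)}=\mathbf 1$ gives the centralized filter. For $L<L'\le\infty$,

$$w_i^{(L')}=\sum_{a=1}^N l^{(L'-L)}_{ia}\,w_a^{(L)} . \tag{1}$$

Thus later weight vectors are convex combinations of earlier ones.

### B. Some Useful Lemmas

**Lemma 1** (Kantorovich inequality [13]). If $0<\gamma I\le G\le\kappa\gamma I$, then $(x^TGx)(x^TG^{-1}x)\le K(\kappa)|x|^4$ for all $x$.

**Lemma 2.** If $A\ge0$, $\gamma>0$, and $\gamma A\le G\le\kappa\gamma A$, then

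$$|\langle X,Y\rangle_A|\,\|X\|_G\le\sqrt{K(\kappa)}\,\|X\|_A^2\,\|Y\|_G .$$

*Proof.* Vectorize $X$ and $Y$, factor out the common kernel of the two forms, and choose coordinates in which $A=I$. The Cauchy–Schwarz inequality gives $|x^Ty|\le\|x\|_{G^{-1}}\|y\|_G$. Multiply by $\|x\|_G$ and apply Lemma 1. ∎

### C. Problem Statement

Consider the system

$$x_{k+1}=Fx_k+\omega_k,\qquad y_{j,k}=H_jx_k+\nu_{j,k},\qquad j=1,\dots,N,$$

where $x_k\in\mathbb R^n$. The noises are zero-mean, white, and mutually uncorrelated. Their actual covariances are $Q,R_j>0$, while the filter uses nominal covariances $Q^u,R_j^u>0$. All nodes start from the same unbiased estimate $\hat x_0$. Its error is uncorrelated with the noises and has actual covariance $\Sigma_0>0$ and nominal covariance $\Sigma_0^u>0$. Define

$$J_j=H_j^T(R_j^u)^{-1}H_j,\qquad G_j=H_j^T(R_j^u)^{-1}R_j(R_j^u)^{-1}H_j,$$

$$\Phi^f(w)=\sum_{j=1}^Nw_jJ_j,\qquad \Phi^t(w)=\sum_{j=1}^Nw_j^2G_j .$$

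With $L$ fusion steps per sample, node $i$ of CMDF runs the following recursion with $w=w_i^{(L)}$ and $\Sigma_0^f=\Sigma_0^u$:

$$\begin{aligned}
P_k&=F\Sigma^f_{k-1}F^T+Q^u,\qquad \Sigma_k^f=\big(P_k^{-1}+\Phi^f(w)\big)^{-1},\\
\hat x_k&=\Sigma_k^f\Big(P_k^{-1}F\hat x_{k-1}+\sum_{j=1}^N w_jH_j^T(R_j^u)^{-1}y_{j,k}\Big).
\end{aligned}\tag{2}$$

Two problems are considered:

1. Determine how the actual errors of the nodes can depend on $L$.
2. Determine when the growth of the worst-node error under additional fusion is uniformly bounded, and find the best bound.

## III. Performance Indices as Functions of the Weights

### A. The Three Indices

Following [7], the *nominal index* is the matrix $\Sigma^f_k(w)$ in (2). The *standard index* $\Sigma_k(w)$ is the same matrix computed with the actual covariances. The *estimation error covariance* $\Sigma^t_k(w)$ is the covariance of $x_k-\hat x_k$. With $C_k=\Sigma^f_kP_k^{-1}$, it satisfies

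$$\Sigma^t_k=C_k\big(F\Sigma^t_{k-1}F^T+Q\big)C_k^T+\Sigma_k^f\Phi^t(w)\Sigma_k^f,\qquad \Sigma^t_0=\Sigma_0. \tag{3}$$

Fix a time $k\in\{1,2,\dots,\infty\}$, where $k=\infty$ denotes the steady state. The following assumption is in force whenever a fusion step $L$ is compared with later ones.

**Assumption 1.** If $k=\infty$, then $(F,\Phi^f(w_i^{(L)}))$ is detectable for every $i$.

Detectability passes to convex combinations of weights, and hence to all $L'>L$. Under it, the indices converge to limits independent of the initial covariances, and $C_\infty F$ is Schur stable [14], [7, Theorem 8]. The limits are continuous in $w$ by the implicit function theorem, since both fixed-point maps have the linearization $X\mapsto C_\infty FX(C_\infty F)^T$.

For a nonzero weighting matrix $\Omega\ge0$, define the mean square error and the *worst-node error* by

$$e(w)=\operatorname{Tr}\big(\Omega\Sigma_k^t(w)\big),\qquad e^{(L)}_{\max}=\max_i e\big(w_i^{(L)}\big).$$

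A bound on $e^{(L')}_{\max}/e^{(L)}_{\max}$ is called *sharp* if it equals the supremum over the stated class of networks, systems, and matrices $\Omega$.

**Remark 1.** Several extremal examples below use $\Omega=cc^T$. Replacing $\Omega$ by $\Omega+\epsilon I$ and $x$ by $(\Omega+\epsilon I)^{1/2}x$ shows that the sharp constants in Theorems 2 and 3 are the same for the plain trace.

### B. Batch Forms

For finite $k$, stack the states as $X=(x_0,\dots,x_k)$, and define $S$ by $S^TX=x_k$. Let

$$A_0X=(x_0,\,x_1-Fx_0,\dots,x_k-Fx_{k-1}),\qquad A_jX=(H_jx_1,\dots,H_jx_k).$$

Let $V_0=\operatorname{diag}(\Sigma_0,Q,\dots,Q)$ and $V_j=\operatorname{diag}(R_j,\dots,R_j)$, with nominal counterparts $V^u_0,V_j^u$. Set $w_0=1$ and, for $0\le j\le N$,

$$\mathbf J_j=A_j^T(V_j^u)^{-1}A_j,\qquad \mathbf G_j=A_j^T(V_j^u)^{-1}V_j(V_j^u)^{-1}A_j,\qquad M(w)=\sum_{j=0}^Nw_j\mathbf J_j .$$

Since $A_0$ is invertible, $\mathbf J_0>0$. The usual least-squares interpretation of the Kalman filter takes the following form.

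**Proposition 1.** For finite $k$ and $w\ge0$,

$$\Sigma_k^f(w)=S^TM(w)^{-1}S,\qquad \Sigma_k^t(w)=S^TM(w)^{-1}\Big(\sum_{j=0}^Nw_j^2\mathbf G_j\Big)M(w)^{-1}S .$$

See Appendix A for the proof.

**Proposition 2.** The maximum and the average over the nodes of $\operatorname{Tr}(\Omega\Sigma^f_k(w_i^{(L)}))$ are nonincreasing in $L$. The same holds for the standard index.

*Proof.* The map $M(w)$ is affine and matrix inversion is convex on positive definite matrices. Hence (1) gives

$$\Sigma^f_k(w_i^{(L')})\le\sum_al_{ia}^{(L'-L)}\Sigma_k^f(w_a^{(L)}),$$

and this persists as $k\to\infty$. Take the weighted trace, and then the maximum or the average over $i$. The standard index is a special case of the nominal one. ∎

Both Riccati indices therefore always favor more fusion. The next lemma will be used to construct systems whose actual error does not.

**Lemma 3.** Suppose that $\Phi^f(w)>0$ and $Q=Q^u=\tau I$. For every $F$ and every $1\le k\le\infty$,

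$$\lim_{\tau\to\infty}\Sigma_k^t(w)=\Phi^f(w)^{-1}\Phi^t(w)\Phi^f(w)^{-1}.$$

*Proof.* Since $P_k\ge\tau I$, one has $\Sigma_k^f\to\Phi^f(w)^{-1}$ and $C_k=O(1/\tau)$ uniformly in $k\ge1$. For large $\tau$, (3) is then a contraction, and its solution is bounded uniformly in $k$ and $\tau$. The first term of (3) is therefore $O(1/\tau)$. ∎

### C. Measures of Mismatch

**Assumption 2.** There are scalars $\gamma_0,\dots,\gamma_N>0$ such that

$$\gamma_0Q^u\le Q\le\kappa_Q\gamma_0Q^u,\qquad \gamma_jR_j^u\le R_j\le\kappa_R\gamma_jR_j^u,\quad j=1,\dots,N.$$

If $k$ is finite, then also $\gamma_0\Sigma_0^u\le\Sigma_0\le\kappa_Q\gamma_0\Sigma_0^u$.

The scalars $\gamma_j$ describe errors in the noise *levels*, and $\kappa_Q,\kappa_R$ describe errors in their *shapes*. Every model satisfies Assumption 2 with some constants. For sensors with scalar outputs, one can always take $\kappa_R=1$.

## IV. Effect of the Fusion Step for General Sensors

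This section first allows arbitrary mismatch and then bounds it. Equal weight vectors give equal errors. The first theorem shows that no other relation among finitely many errors holds in general.

**Theorem 1.** Fix $\mathcal L$, a time $k$, and a finite $\bar L$. Let $w^1,\dots,w^n$ be the distinct vectors among the $w_i^{(L)}$ with $1\le i\le N$ and $L\in\{0,\dots,\bar L,\infty\}$. Let $F\in\mathbb R^{n\times n}$ and $e_1,\dots,e_n>0$ be arbitrary. Then, with $H_j=I_n$, there are positive definite covariances $Q=Q^u$, $R_j$, and $R_j^u$ such that

$$\operatorname{Tr}\Sigma_k^t(w^a)=e_a,\qquad a=1,\dots,n .$$

If $\mathcal L$ is nonsingular, the errors of all nodes at all steps $0,\dots,\bar L$, and the centralized error, can therefore be prescribed independently.

See Appendix B for the proof.

**Remark 2.** For example, the error of every node can double at each of the first hundred fusion steps, although every sensor observes the full state and $Q$ is known. The dimension grows with the size of the table, and the mismatch need not be small. The statement is similar in spirit to the prescribed generalization curves of [15], where the variable is the number of regression features.

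Next, suppose that all noise sources share one level, so that the overall mismatch is bounded.

**Theorem 2.** Let Assumption 2 hold with $\gamma_0=\dots=\gamma_N$ and $\kappa_Q=\kappa_R=\kappa$.

1. For every $i$ and $L$, one has $\Sigma^t_k(\mathbf 1)\le K(\kappa)\Sigma_k^t(w_i^{(L)})$. In particular, $e^{(\infty)}_{\max}\le K(\kappa)e_{\max}^{(L)}$.
2. The latter bound is sharp for every $\kappa$. It is approached with $n=3$ and $L=1$, on a four-node network that reaches exact consensus at the second step.

See Appendix C for the proof.

**Remark 3.** Item 1 is the classical efficiency bound for least squares [11], [12], and the new assertion is Item 2. In that construction, every node is asymptotically optimal for the estimated quantity after one step, and every node suffers the full loss after two. Hence an arbitrarily small mismatch can make the centralized filter strictly worse than all nodes at once.

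## V. Effect of the Fusion Step for Sensors of One Type

This section places no restriction on the levels $\gamma_j$, and restricts the sensors instead.

### A. The Sharp Bound

**Assumption 3.** There are $J\ge0$ and scalars $\alpha_j\ge0$ such that $J_j=\alpha_jJ$ for all $j$.

This covers sensors that measure the same output with proportional nominal covariances, together with any number of relay nodes having $H_j=0$. The matrix $J$ may be singular.

**Theorem 3.** Under Assumptions 1–3, the following statements hold.

1. For all $L<L'\le\infty$,
$$e^{(L')}_{\max}\le\big(K(\kappa_Q)+K(\kappa_R)\big)\,e^{(L)}_{\max}. \tag{4}$$
2. The constant is sharp for all $\kappa_Q,\kappa_R\ge1$ and every finite $L$. It is approached with $L'=\infty$, $n=4$, and $F=0$, on rings with weights $1/3$.

See Appendix D for the proof.

**Corollary 1.** Let Assumptions 1–3 hold with $\kappa_Q=\kappa_R=1$. If $\Sigma_k^t(w_i^{(L)})\le B$ for all $i$, then $\Sigma_k^t(w_i^{(L')})\le2B$ for all $i$ and all $L'>L$.

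*Proof.* Apply (4) with $\Omega=cc^T$ for each $c$. ∎

**Remark 4.** The proof splits the error into a process-noise part and a measurement-noise part. When only the levels are wrong, the worst-node value of each part is nonincreasing in $L$. The factor 2 arises because a node can inherit the first part from one region of the network and the second from another. The main step is related to the concavity of $\phi\mapsto1/|(A+\phi I)^{-1}b|$, familiar from trust-region methods [16]. Here it must work in the different actual noise norms of all sensors simultaneously.

**Remark 5.** The network average admits no bound independent of $N$. Take $n=1$, $H_j=1$, $(R_1,R_1^u)=(1,\epsilon)$, and $(R_j,R_j^u)=(\epsilon,1)$ for $j\ge2$. Apply Lemma 3 and let $\epsilon\to0$. The errors tend to $(1,0,\dots,0)$ at $L=0$ and to $(1,\dots,1)$ at $L=\infty$.

### B. Necessity of a Single Type

The bound fails for any two non-proportional types, however close they are.

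**Theorem 4.** Let $A,B\ge0$ be linearly independent matrices, and fix a finite $L$. Consider the models in which $F=0$, $Q=Q^u$, each $R_j$ is a multiple of $R_j^u$, and each $J_j$ is a positive multiple of $A$ or of $B$. Over these models, all networks, and all $\Omega$, the ratio $e^{(\infty)}_{\max}/e^{(L)}_{\max}$ is unbounded.

See Appendix E for the proof.

### C. Scalar Systems

For $n=1$ and $k=\infty$, Assumptions 2 and 3 always hold with $\kappa_Q=\kappa_R=1$. The factor 2 can then be replaced by an exact function of the dynamics.

**Theorem 5.** Let $n=1$ and $k=\infty$, and let Assumption 1 hold. For arbitrary sensors and covariances, and all $L<L'\le\infty$,

$$e^{(L')}_{\max}\le\Gamma(F)\,e^{(L)}_{\max},\qquad 
\Gamma(F)=\begin{cases}1,&|F|\le1,\\[4pt] 1+\dfrac{F^2}{1+F^2},&|F|>1.\end{cases}$$

The constant is sharp for every $F$ and every finite $L$.

See Appendix F for the proof.

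**Remark 6.** The factor jumps from $1$ to $3/2$ as $|F|$ crosses $1$, and tends to $2$ as $|F|\to\infty$. The monotonicity for $|F|\le1$ does not extend to stable vector systems, since the examples in Theorem 3 have $F=0$.

## VI. Numerical Examples

The values in this section are evaluated from closed-form expressions.

*Case 1: Two sensor types and exact covariances.* Take $F=0$, $Q=Q^u=\Omega=I_2$, and a ring with weights $1/3$ and $N>4L+4$. Two nodes at distance $2L+2$ have $H_j=(1,\pm\epsilon)$ and $R_j=R_j^u=1$. The other nodes are relays.

1. After $L$ steps, no node has heard both sensors. A node that hears one row $h^T$ with weight $W$ has error variance $1$ orthogonal to $h$. Along $h$, the variance is $(1+W^2|h|^2)/(1+W|h|^2)^2\le1$. Hence $e_{\max}^{(L)}\le2$.
2. After $L+1$ steps, the midpoint hears both sensors with weight $W=N3^{-L-1}$. For $\epsilon^2=1/(2W)$, its second coordinate has error variance $(1+W)/4$.

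With $N=900$, the second fusion step thus raises the worst-node error from at most $2$ to more than $25$.

*Case 2: A scalar unstable system.* Take $F=2$, as in the simulations of [7], so that $\Gamma(F)=1.8$. The extremal family of Appendix F has $H_j=1$, $Q=Q^u=12$, $R_1=16/15$, and $R_1^u=16N/15$. For $j\ge2$, it has $R_j=1/N$ and $R_j^u=N^3$.

| $N$ | Worst $\Sigma^f$, $L=0$ | $\Sigma^f$, $L=\infty$ | Worst $\Sigma^t$, $L=0$ | $\Sigma^t$, $L=\infty$ |
|---|---|---|---|---|
| 10 | 75.95 | 7.96 | 1.000 | 1.141 |
| 100 | 7501 | 80.1 | 1.006 | 1.691 |
| 1000 | $7.5\times10^5$ | 800 | 1.001 | 1.788 |

Fusion reduces the worst nominal index by a factor of about $N$, while the actual error of every node increases.

## VII. Conclusion

Under mismatched noise covariances, the Riccati indices of CMDF do not reveal whether more fusion is beneficial. With general sensors and unrestricted dimension, the actual errors at distinct weight vectors can follow any finite pattern. With sensors of one type, the growth of the worst-node error is bounded by a sharp sum of two Kantorovich constants, regardless of the noise levels. In the scalar steady state, the worst-node error is always nonincreasing exactly when $|F|\le1$. The exact factor for a prescribed vector system remains to be determined.

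## Appendix A: Proof of Proposition 1

Recursion (2) is the Kalman filter of the Gaussian model with covariances $\Sigma_0^u$, $Q^u$, and $R_j^u/w_j$, where sensors with $w_j=0$ are omitted. In that model, the posterior of $X$ has covariance $M(w)^{-1}$ and mean

$$\hat X=M(w)^{-1}\sum_{j=0}^Nw_jA_j^T(V_j^u)^{-1}b_j,$$

where $b_0=(\hat x_0,0,\dots,0)$ and $b_j=(y_{j,1},\dots,y_{j,k})$. Thus $\Sigma^f_k=S^TM(w)^{-1}S$, and $\hat x_k=S^T\hat X$ as functions of the data.

In the actual model, the vectors $\eta_j=A_jX-b_j$ are zero-mean and uncorrelated, with covariances $V_j$. Moreover,

$$x_k-\hat x_k=S^TM(w)^{-1}\sum_{j=0}^Nw_jA_j^T(V_j^u)^{-1}\eta_j . \tag{5}$$

Taking the covariance proves the second formula. ∎

## Appendix B: Proof of Theorem 1

The vectors $w^a$ are distinct and have the same coordinate sum, so no two are proportional.

We first show that the functions $f_a(s)=1/(s^Tw^a)$ are linearly independent on the open positive orthant. A relation $\sum_ac_af_a=0$ gives the polynomial identity

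$$\sum_ac_a\prod_{b\ne a}s^Tw^b=0\qquad\text{on }\mathbb R^N.$$

Evaluate it at a point of the hyperplane $s^Tw^a=0$ that lies on none of the other hyperplanes. This gives $c_a=0$.

Hence there are positive vectors $s^1,\dots,s^n$ for which $[f_a(s^m)]$ is nonsingular. Set

$$D_j=\operatorname{diag}(s^1_j,\dots,s_j^n),\qquad D^a=\sum_jw_j^aD_j,\qquad z_a=|w^a|(D^a)^{-1}\mathbf 1 .$$

The $z_a$ form a basis of $\mathbb R^n$. Let $p_1,\dots,p_n$ be the dual basis. For a positive vector $g$, the matrix $G(g)=\sum_bg_bp_bp_b^T$ is positive definite, and $z_a^TG(g)z_a=g_a$.

With $T=(\mathbf 1\mathbf 1^T+\epsilon I)^{1/2}$, choose

$$R_j^u=TD_j^{-1}T,\qquad R_j=TD_j^{-1}G(g)D_j^{-1}T,\qquad Q=Q^u=\tau I .$$

Then $\Phi^f(w^a)=T^{-1}D^aT^{-1}$ and $\Phi^t(w^a)=|w^a|^2T^{-1}G(g)T^{-1}$. By Lemma 3,

$$\lim_{\tau\to\infty}\operatorname{Tr}\Sigma^t_k(w^a)=g_a+\epsilon|w^a|^2\operatorname{Tr}\big((D^a)^{-2}G(g)\big). \tag{6}$$

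The filter does not depend on $g$, so the map $g\mapsto(\operatorname{Tr}\Sigma_k^t(w^a))_{a=1}^n$ is affine. By (6), its coefficients can be made arbitrarily close to those of the identity map, by taking first $\epsilon$ small and then $\tau$ large. The map is then invertible, and the preimage of $(e_1,\dots,e_n)$ is close to that vector and hence positive. This choice of $g$ proves the first claim.

Now let $\mathcal L$ be nonsingular, and suppose that $w_i^{(L)}=w_j^{(L')}$ with $L\le L'<\infty$. Cancelling $\mathcal L^L$ gives $w_i^{(0)}=w_j^{(L'-L)}$. Every row of a positive power of $\mathcal L$ has at least two positive entries, so $L'=L$ and $i=j$. Similarly, $w_i^{(L)}=\mathbf 1$ would give $w_i^{(0)}=\mathbf 1$, which is false. ∎

## Appendix C: Proof of Theorem 2

*Item 1):* It suffices to treat finite $k$, since for $k=\infty$ one may choose $\Sigma_0=\gamma_0\Sigma_0^u$ and pass to the limit. Stack $A_0,\dots,A_N$ into $A$ and $\eta_0,\dots,\eta_N$ into $\eta$. Let $V=\operatorname{diag}(V_j)$ and $V^u=\operatorname{diag}(V_j^u)$, so that $\gamma_0V^u\le V\le\kappa\gamma_0V^u$.

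Fix $c\ne0$. By (5), $c^T(x_k-\hat x_k)=u(w)^T\eta$ for a vector $u(w)$ satisfying

$$A^Tu(w)=Sc,\qquad V^uu(\mathbf 1)=AM(\mathbf 1)^{-1}Sc.$$

Hence $\langle u(\mathbf 1),u(w)\rangle_{V^u}=c^TS^TM(\mathbf 1)^{-1}Sc=\|u(\mathbf 1)\|_{V^u}^2>0$. Lemma 2 gives $\|u(\mathbf 1)\|_V^2\le K(\kappa)\|u(w)\|_V^2$, which is the claim.

*Item 2):* Let $\delta=\sqrt{1-1/\kappa}$ and

$$\mathcal L=\tfrac14\big(\mathbf 1\mathbf 1^T+\delta\,(1,1,-1,-1)^T(0,0,1,-1)\big).$$

This matrix has positive entries and is doubly stochastic, and $\mathcal L^2=\frac14\mathbf 1\mathbf 1^T$. Each $w_i^{(1)}$ has the form $(1,1,1\pm\delta,1\mp\delta)^T$.

The vectors $p=(1,1,-\sqrt\kappa,-\sqrt\kappa)^T$ and $u=(\sqrt\kappa,\sqrt\kappa,1,1)^T$ are orthogonal and have equal length. Let the $H_j$ be the rows of a matrix $H\in\mathbb R^{4\times3}$ with range $p^\perp$. Choose

$$R_j=1,\qquad (R_1^u,\dots,R_4^u)=(1,1,\kappa^{-1},\kappa^{-1}),\qquad Q=Q^u=\tau I,\qquad \Sigma_0=\Sigma_0^u,$$

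and $\Omega=cc^T$ with $c=H^Tu$. Assumption 2 holds with all $\gamma_j=1$.

Put $D=\operatorname{diag}(R_j^u/w_j)$. By Lemma 3, $e(w)\to|v|^2$ as $\tau\to\infty$, where $v=D^{-1}H(H^TD^{-1}H)^{-1}c$. Since $H^Tv=H^Tu$ and $p^TDv=0$,

$$v=u+tp,\qquad t=-\frac{p^TDu}{p^TDp},\qquad |v|^2=(1+t^2)|u|^2 .$$

For $w=w_i^{(1)}$, one has $p^TDu=2\sqrt\kappa\,\big(1-\frac1{\kappa(1-\delta^2)}\big)=0$. Thus $t=0$, which is the best possible value. For $w=\mathbf 1$, one has $p^TDu=2\sqrt\kappa(1-1/\kappa)$ and $p^TDp=4$, so $1+t^2=K(\kappa)$. ∎

## Appendix D: Proof of Theorem 3

*Item 1):* As in Appendix C, assume that $k$ is finite. By (1), it is enough to bound $e(\bar w)$ for a convex combination $\bar w=\sum_a\lambda_aw^a$.

Let $\mathbf J=\operatorname{diag}(0,J,\dots,J)$, $\phi_a=\sum_{j\ge1}\alpha_jw_j^a$, and $\bar\phi=\sum_a\lambda_a\phi_a$. Define

$$Z(\phi)=(\mathbf J_0+\phi\mathbf J)^{-1}S\Omega^{1/2},\qquad Z_a=Z(\phi_a),\qquad \bar Z=Z(\bar\phi).$$

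By Proposition 1, $e=e_\omega+e_\nu$, where

$$e_\omega(w^a)=\|Z_a\|^2_{\mathbf G_0},\qquad e_\nu(w^a)=\sum_{j=1}^N(w_j^a)^2\|Z_a\|^2_{\mathbf G_j},$$

and likewise for $\bar w$.

We claim that for each $A\in\{\mathbf J_0,\mathbf J\}$ there are $\theta_a>0$ with $\sum_a\lambda_a\theta_a=1$ such that

$$\|\bar Z\|_G\le\sqrt{K(\kappa)}\;\theta_a\|Z_a\|_G\qquad\text{whenever }\gamma A\le G\le\kappa\gamma A\text{ for some }\gamma\ge0. \tag{7}$$

The numbers $\theta_a$ depend on $A$ but not on $G$.

The case $\gamma=0$ is trivial. If $\|\bar Z\|_A=0$, the left side vanishes and one can take $\theta_a=1$. Otherwise, diagonalize $\mathbf J_0$ and $\mathbf J$ simultaneously by congruence. This gives $t_m\ge0$ and $\beta_m\ge0$ with

$$\langle Z(\phi),Z(\phi')\rangle_A=\sum_m\frac{\beta_m}{(1+\phi t_m)(1+\phi't_m)}.$$

Set

$$p_m=\frac{\beta_m}{(1+\bar\phi t_m)^2\|\bar Z\|_A^2},\qquad \theta_a=\sum_mp_m\frac{1+\phi_at_m}{1+\bar\phi t_m}.$$

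Then $\sum_mp_m=1$ and $\sum_a\lambda_a\theta_a=1$. By Jensen's inequality,

$$\frac{\langle\bar Z,Z_a\rangle_A}{\|\bar Z\|_A^2}=\sum_mp_m\frac{1+\bar\phi t_m}{1+\phi_at_m}\ge\frac1{\theta_a}.$$

Lemma 2 with $X=\bar Z$ and $Y=Z_a$ now proves (7).

Assumption 2 gives $\gamma_0\mathbf J_0\le\mathbf G_0\le\kappa_Q\gamma_0\mathbf J_0$. Apply (7) with $A=\mathbf J_0$, multiply by $\lambda_a$, and sum over $a$. This yields

$$e_\omega(\bar w)\le K(\kappa_Q)\max_ae_\omega(w^a). \tag{8}$$

For $j\ge1$, Assumptions 2 and 3 give $\gamma_j\alpha_j\mathbf J\le\mathbf G_j\le\kappa_R\gamma_j\alpha_j\mathbf J$. By the triangle inequality in $\mathbb R^N$, followed by (7) with $A=\mathbf J$,

$$\sqrt{e_\nu(\bar w)}\le\sum_a\lambda_a\Big(\sum_{j=1}^N(w_j^a)^2\|\bar Z\|^2_{\mathbf G_j}\Big)^{1/2}\le\sqrt{K(\kappa_R)}\sum_a\lambda_a\theta_a\sqrt{e_\nu(w^a)} .$$

Hence $e_\nu(\bar w)\le K(\kappa_R)\max_ae_\nu(w^a)$. Adding (8) proves (4).

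*Item 2):* Define

$$U_\kappa=\frac12\begin{pmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{pmatrix},\qquad \xi_\kappa=\sqrt{\frac{\kappa+1}{2\kappa}}\begin{pmatrix}1\\ \frac{\kappa-1}{\kappa+1}\end{pmatrix}.$$

The matrix $U_\kappa$ has eigenvalues $1$ and $\kappa$, and

$$\|\xi_\kappa\|^2_{U_\kappa}=1,\qquad \|\operatorname{diag}(1,0)\,\xi_\kappa\|_{U_\kappa}^2=K(\kappa). \tag{9}$$

Write $U_Q,\xi_Q$ for $\kappa=\kappa_Q$, and $U_R,\xi_R$ for $\kappa=\kappa_R$.

On the ring of $N$ nodes, let $s=N^{1/4}$, $F=0$, $H_j=I_4$, and $\Sigma_0=\Sigma_0^u$. Let $T=\operatorname{diag}(T_1,T_2)$, where $T_1=\operatorname{diag}(s,s^{-1})$ and $T_2=\operatorname{diag}(s^{-7},s^3)$. Choose

$$\begin{aligned}
Q^u&=T^{-1},& Q&=T^{-1/2}\operatorname{diag}(U_Q,I_2)\,T^{-1/2},\\
R_1^u&=I_4,& R_1&=s^{-2}\operatorname{diag}(I_2,U_R),\\
R_j^u&=Ns^2I_4,& R_j&=s^{-3}I_4\qquad(j\ge2).
\end{aligned}$$

Assumptions 1–3 hold with $J=I_4$. Take $\Omega=cc^T$, where $c$ has the two blocks $T_1^{1/2}\xi_Q$ and $s\,\xi_R$.

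For a weight vector $w$, one has $\Phi^f(w)=\phi I$ with $\phi=w_1+s^{-2}(1-w_1/N)\ge s^{-2}$. Let $\Pi=\phi(T+\phi I)^{-1}=\operatorname{diag}(\Pi_1,\Pi_2)$. Equation (3) becomes

$$\Sigma_k^t=(I-\Pi)Q(I-\Pi)+\sum_j(\alpha_jw_j/\phi)^2\,\Pi R_j\Pi .$$

Three contributions to $e(w)$ are $O(1/s)$ uniformly in $w$:

- The second block of $Q$ is negligible because $s^2t/(t+\phi)^2\le1/s$ for $t\in\{s^{-7},s^3\}$.
- The first block of $R_1$ contributes at most $s^{-2}|T_1^{1/2}\xi_Q|^2$.
- The sensors $j\ge2$ together contribute at most $s^{-3}|c|^2$.

Therefore

$$e(w)=\|(I-\Pi_1)\xi_Q\|^2_{U_Q}+(w_1/\phi)^2\|\Pi_2\xi_R\|^2_{U_R}+O(1/s).$$

Fix $L$ and let $N\to\infty$. At step $L$, each node has either $w_1=0$ or $w_1\ge3^{-L}s^4$. In the first case, $\phi=s^{-2}$ and $\Pi_1\to0$. In the second case, $\Pi\to I$ and $w_1/\phi\to1$, uniformly over the nodes. By (9), $e^{(L)}_{\max}\to1$.

For $w=\mathbf 1$, one has $\phi\to1$, and both $I-\Pi_1$ and $\Pi_2$ tend to $\operatorname{diag}(1,0)$. By (9), $e(\mathbf 1)\to K(\kappa_Q)+K(\kappa_R)$. ∎

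## Appendix E: Proof of Theorem 4

Take

$$\mathcal L=(1-\epsilon)I+\frac{\epsilon}{N}\mathbf 1\mathbf 1^T. \tag{10}$$

Then $w_i^{(L)}\to w_i^{(0)}$ as $\epsilon\to0$, so by continuity it suffices to treat $L=0$. With $R_j=\gamma_jR_j^u$ and $\Omega=cc^T$, equation (3) gives

$$e(w)=z^T\Big(Q^{-1}+\sum_j\gamma_jw_j^2J_j\Big)z,\qquad z=\big(Q^{-1}+\Phi^f(w)\big)^{-1}c .$$

*Case 1: The kernels of $A$ and $B$ differ.* After exchanging the matrices if necessary, choose $x$ with $Bx=0$ and $Ax\ne0$. The set $\{PAx:P>0\}$ is open and $B\ne0$, so there is $P>0$ with $BPAx\ne0$. Take $N=2$, $J_1=A$, $J_2=B$, $Q=\delta P$, and $c=Q^{-1}x$.

At $L=0$, node 1 has $w_2=0$, and node 2 has $z=x\in\ker B$. Neither error depends on $\gamma_2$. For $w=\mathbf 1$,

$$z=x-(Q^{-1}+A+B)^{-1}Ax=x-\delta PAx+O(\delta^2).$$

Fix $\delta$ so small that $Bz\ne0$. Then $e(\mathbf 1)\to\infty$ as $\gamma_2\to\infty$.

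*Case 2: The kernels coincide.* Choose $c$ in the common range, and choose $Q$ block diagonal with respect to this range and the kernel. We may then assume $A,B>0$.

Since $B^{-1}A$ is not a multiple of $I$, there is $x$ such that $Ax$ and $Bx$ are linearly independent. Put $c=Bx$. The vector $\bar z=(A+B)^{-1}c$ is not parallel to $x$, so there is $p$ with $p^Tx=0$ and $p^T\bar z\ne0$.

Take $J_1=A$, $J_j=B/N$ for $j\ge2$, $Q^{-1}=\delta(pp^T+\delta I)$, and $\gamma_j=\delta^2$. For fixed $N$,

$$\lim_{\delta\to0}e(w)/\delta=\big(p^T\Phi^f(w)^{-1}c\big)^2 .$$

At $L=0$, this limit is $N^{-2}(p^TA^{-1}c)^2$ for node 1 and zero for every other node. For $w=\mathbf 1$, it tends to $(p^T\bar z)^2>0$ as $N\to\infty$. The ratio is therefore unbounded. ∎

## Appendix F: Proof of Theorem 5

Take $\Omega=1$, and consider a convex combination $\bar w=\sum_a\lambda_aw^a$. We may assume that $\phi_a=\Phi^f(w^a)>0$ for all $a$. Indeed, the claim is trivial if all $J_j$ vanish, and otherwise one can replace $w^a$ by $w^a+\epsilon\mathbf 1$ and use continuity.

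For a weight vector with $\phi=\Phi^f(w)>0$, put

$$\eta=1-F^2,\qquad s=\frac1{P_\infty\phi},\qquad \rho=\frac{\Phi^t(w)}{\phi^2},\qquad D(s)=1+2s+\eta s^2 .$$

Then $C_\infty=s/(1+s)$. The steady-state forms of (2) and (3) give $1+\eta s>0$ and

$$\frac1{Q^u\phi}=r(s):=\frac{s(1+s)}{1+\eta s},\qquad e(w)=\frac{Qs^2+\rho}{D(s)}. \tag{11}$$

On this range, $D(s)\ge1+s$ and $r'(s)=D(s)/(1+\eta s)^2>0$.

Subscripts $a$ and bars refer to $w^a$ and $\bar w$, respectively. The numbers $\mu_a=\lambda_a\phi_a/\bar\phi$ sum to one. Since $\sqrt{\Phi^t(w)}$ is a seminorm in $w$,

$$r(\bar s)=\sum_a\mu_ar(s_a),\qquad \sqrt{\bar\rho}\le\sum_a\mu_a\sqrt{\rho_a}. \tag{12}$$

Scale all actual covariances so that $\max_ae(w^a)=1$. Then

$$0<\rho_a\le h(s_a),\qquad h(s):=D(s)-Qs^2=1+2s-bs^2,\qquad b=Q-\eta>-1 . \tag{13}$$

*Step 1: The bound for $|F|\le1$.* Here $0\le\eta\le1$. It suffices to show that $\sqrt h$ is a concave function of $r$ on the interval where $s>0$ and $h>0$. Indeed, (12) and (13) then give $\bar\rho\le h(\bar s)$, which means $e(\bar w)\le1$.

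Let $f=(1-bs)/\sqrt h$. The identities $(1+\eta s)^2=\eta D+1-\eta$ and $bh+(1-bs)^2=1+b$ give

$$\frac{d\sqrt h}{dr}=\eta f+(1-\eta)\frac fD,\qquad f'(s)=-\frac{1+b}{h^{3/2}}<0 .$$

It remains to prove $(f/D)'\le0$, which is equivalent to

$$(1+b)D\ge(bs-1)\,h\,D'. \tag{14}$$

This is immediate if $bs\le1$, since $D'>0$. Otherwise $b>0$ and $t=bs-1>0$. From $0<bh=1+b-t^2$ we get $bh\le1+b$ and $t<1+b$. Hence

$$b(1+b)(1+s)=(1+b)(1+b+t)\ge2t(1+b)\ge2t\,bh .$$

Thus $(1+b)(1+s)\ge2th$. Together with $(1+s)D'=2(1+s)(1+\eta s)\le2D$, this proves (14).

*Step 2: The bound for $|F|>1$.* Here $\eta<0$ and $b>0$. Let $m=\max_as_a$, and introduce the scalars

$$v=F^{-2},\qquad u=\frac m{1+m},\qquad x=-\eta m,\qquad y=\frac{\bar s}m,\qquad z=\frac1m\sum_a\mu_as_a .$$

The condition $x<1$ is equivalent to $u<v$, and $x/(1-x)=u(1-v)/(v-u)$. The goal is $e(\bar w)-1\le1/(1+v)$.

The power series of $r$ has nonnegative coefficients, so $r$ is convex and $r(s)/s$ is increasing. By (12), $r(mz)\le r(my)\le z\,r(m)$. Consequently,

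$$0<z\le y\le1,\qquad \frac zy\ge\frac{1+my}{1+m}\cdot\frac{1-x}{1-xy}. \tag{15}$$

By (12), (13), and the concavity of $h$, one has $\bar\rho\le\sum_a\mu_ah(s_a)\le h(mz)$. Also, $h(m)>0$ gives $bm^2<1+2m$. Hence

$$e(\bar w)-1\le\frac{h(mz)-h(my)}{D(my)}\le\frac{\Delta}{D(my)},\qquad \Delta=(y-z)\big((1+2m)(y+z)-2m\big).$$

Assume $\Delta>0$, since otherwise there is nothing to prove. Then $0<(1+2m)y-m\le(1+m)y\le1+my$, and so

$$(1+2m)\Delta=\big((1+2m)y-m\big)^2-\big((1+2m)z-m\big)^2\le(1+m)\,y\,(1+my).$$

Moreover, $y+z-1\le yz\le y(y+z)/2$ gives $\Delta\le(y^2-z^2)(1+my)$. Since $D(my)\ge1+my$, these two estimates yield

$$e(\bar w)-1\le\min\Big\{\frac y{1+u},\;y^2-z^2\Big\}. \tag{16}$$

If $y\le(1+u)/(1+v)$, the first term in (16) proves the claim. Otherwise $1-y<(v-u)/(1+v)$, and

$$\frac{1+my}{1+m}=1-u(1-y)\ge1-\frac{v^2}{4(1+v)}\ge\frac78,$$

$$\frac{1-xy}{1-x}=1+\frac{x(1-y)}{1-x}\le1+\frac{v(1-v)}{1+v}\le\frac65 .$$

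By (15), $z/y\ge35/48>1/\sqrt2$. The second term in (16) is then less than $1/2<1/(1+v)$.

*Step 3: Sharpness.* For $|F|\le1$, the ratio equals $1$ when $\mathcal L=\mathbf 1\mathbf 1^T/N$ and $L\ge1$. For $L=0$, it tends to $1$ if one takes $L'=1$ and lets $\epsilon\to0$ in (10).

For $|F|>1$, the matrix (10) again reduces the problem to $L=0$. Choose $Q=Q^u=F^2(F^2-1)$, so that $b=F^4-1$, and put

$$s_*=\frac1{F^2-1},\qquad s_0=\frac1{F^4-1},\qquad \rho_0=\frac{F^4}{F^4-1}.$$

Substitution gives $Qs_*^2=D(s_*)=F^2/(F^2-1)$ and $h(s_0)=Q^ur(s_0)=\rho_0$. Take $H_j=1$, $R_1=\rho_0$, and $R_1^u=N\rho_0$. For $j\ge2$, take $R_j=1/N$ and $R_j^u=N^3$. Let $N\to\infty$, and note from (11) that $\phi\to0$ implies $s\to s_*$.

At $L=0$, node 1 has $(s,\rho)=(s_0,\rho_0)$, so its error is $1$. Every other node has $(s,\rho)\to(s_*,0)$, so its error tends to $1$. For $w=\mathbf 1$, one has $\phi=1/(N\rho_0)+O(N^{-2})$ and $(s,\rho)\to(s_*,\rho_0)$. Therefore

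$$e(\mathbf 1)\to1+\frac{\rho_0}{D(s_*)}=1+\frac{F^2}{1+F^2}.\qquad∎$$
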